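# Price Reversals and the Complexity of Robust Ordering with Refining Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer orders over $T$ days for one final demand and sees a nested, adversarially chosen sequence of intervals containing that demand. Chen, Chen and Zhou (2025) compute the best guarantee against the hindsight optimum in time $T^{O(K)}$ when the price rises through $K$ levels. We ask what happens when the price may also fall. We show that the difficulty is governed by the number $\rho$ of monotone runs in the price sequence. The worst-case adversary switches only $O(\rho)$ times, and this gives optimal policies for regret and competitive ratio in time $T^{O(\rho)}$. In particular, rising prices are solvable exactly in polynomial time for every $K$. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For unrestricted $\rho$, deciding whether a guarantee is attainable is coNP-complete with two distinct prices and PSPACE-complete with three. The optimal competitive ratio nevertheless has a fully polynomial-time approximation scheme for all price sequences.

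## 1. Introduction

Forecasts improve as a selling date approaches, while opportunities to buy run out. Feng et al. (2025) model this trade-off without a prior distribution. The buyer sees shrinking intervals that contain the demand, and knows only their lengths in advance. Chen, Chen and Zhou (2025), henceforth CCZ, place the problem in their minimax-MDP framework and call it *robust multi-period ordering with predictions* (RMOwP). For a constant price, their future-imposed conditions give the optimal regret and competitive ratio in closed form. For non-decreasing prices with $K$ constant phases, they give a $T^{O(K)}$ algorithm and a polynomial-time approximation scheme (PTAS).

In this paper, we study the same problem under an arbitrary, known price calendar. Weekend surcharges and scheduled promotions both produce calendars that are not monotone. The bound of CCZ suggests that each change of price makes the problem harder. We find that the exponential cost comes only from changes of *direction*, and that it is then unavoidable.

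### 1.1. Our Contributions

Let $\rho$ be the least number of consecutive *runs* into which the days can be cut so that the price is weakly monotone on each run. Thus $\rho\le K$, and $\rho=1$ in the model of CCZ.

**Priced future-imposed conditions.** We give one condition for each price level, and show that together they are necessary and sufficient for a guarantee to remain attainable (Theorem 1). They yield an optimal base-stock policy for every calendar.

**A switching theorem and an exact algorithm.** Our main structural result says that the adversary needs only prediction sequences made of $2\rho$ single-switch stretches, with endpoints in an explicit set of size $T^{O(\rho)}$ (Theorem 2). Both metrics can therefore be optimized exactly in time $T^{O(\rho)}$ (Theorem 3). This is polynomial for rising, falling and U-shaped calendars, with any number of price levels.

**An FPTAS.** For every calendar, a $(1-\epsilon)$ fraction of the optimal competitive ratio can be attained in time polynomial in the input length and $1/\epsilon$ (Theorem 4).

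**Matching lower bounds.** The exact problem is coNP-complete with two price levels and PSPACE-complete with three. Under the Exponential Time Hypothesis (ETH), time $T^{o(\rho)}$ is impossible (Theorem 5). The hard instances have one product and one demand, and the reductions choose only prices, capacities and interval data.

**Table 1.** RMOwP under changing costs. Factors polynomial in the bit length are omitted, and $\zeta$ depends logarithmically on the ratios between prices and between margins.

| | CCZ | This paper |
|---|---|---|
| Exact, rising prices | $T^{O(K)}$ | $T^{O(1)}$ |
| Exact, arbitrary prices | not treated | $T^{O(\rho)}$, tight under ETH |
| Approximate competitive ratio | $T^{O(\zeta/\epsilon)}$, additive error, rising prices | $\mathrm{poly}(T,1/\epsilon)$, relative error, all prices |
| Two price levels, any order | not treated | coNP-complete |
| Three or more levels, any order | not treated | PSPACE-complete |

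## 2. Related Works

**Refining predictions.** Feng et al. (2025) introduced single-switch adversaries and proved that they suffice for minimizing staffing imbalance. They also give polynomial-time algorithms with hiring costs. As CCZ point out, that objective does not subtract the ordering cost of the hindsight optimum. Our benchmark is that of CCZ. It is nonlinear in the demand, which is the source of both the difficulty in Theorem 2 and the hardness in Theorem 5.

**Ordering with forecast updates.** Gurnani and Tang (1999) study two orders when the second price may be higher or lower than the first. Kaminsky and Swaminathan (2001) study shrinking forecast bands. Wang, Atasu and Kurtuluş (2012) prove that base-stock policies are optimal under rising costs. These models are stochastic and optimize an expectation.

**Duality and complexity.** Theorem 1 uses standard ideas: concavification (Aumann and Maschler 1995) and the martingale dual of hedging under transaction costs (Jouini and Kallal 1995; Roux, Tokarz and Zastawniak 2008). We also use lattice arguments from Topkis (1998). Our PSPACE reduction starts from subset-sum games (Travers 2006; Fearnley and Jurdziński 2015). It replaces one player by an average, as in the games against nature of Papadimitriou (1985). RMOwP has no randomness, so the average must be produced by the buyer's own hedging.

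## 3. Problem Formulation

An instance consists of the following rational numbers, written in binary:

- a unit revenue $p$ and prices $c_1,\dots,c_T\in(0,p)$;
- capacities $V_1,\dots,V_T\ge0$, not all zero;
- an initial interval $[s_0,s_0+\Delta_0]$ with $s_0>0$;
- error bounds $\Delta_0\ge\Delta_1\ge\dots\ge\Delta_T\ge\Delta_{T+1}=0$.

We write $\delta_t=\Delta_{t-1}-\Delta_t$.

**Timeline.** On day $t\le T$, the buyer sees an interval of length at most $\Delta_t$ inside the previous one. She then orders $a_t\in[0,V_t]$, as a function of the history. Let $X_t=\sum_{j\le t}a_j$ and $C_t=\sum_{j\le t}c_ja_j$. On day $T+1$, a demand $d$ in the last interval is revealed, and the profit is
$$\Pi=p\min(d,X_T)-C_T.$$

The hindsight optimum is
$$R(d)=\max\Big\{\sum_t(p-c_t)a_t:\ 0\le a_t\le V_t,\ \sum_ta_t\le d\Big\}.$$
This function is concave, non-decreasing and piecewise linear, with $R(0)=0$. In particular,
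$$R(\theta d)\le\theta R(d)\qquad(\theta\ge1,\ d\ge0).\tag{1}$$
It has at most $T$ breakpoints, and each is a sum of capacities. We extend its first piece linearly to $d<0$.

As CCZ observe, we may assume that every interval has full length. Given intervals $[\underline d_t,\overline d_t]$, set $s_t=\max(s_{t-1},\overline d_t-\Delta_t)$. By induction, the intervals $[s_t,s_t+\Delta_t]$ are nested and contain the given ones, so the buyer can act on them instead. The environment state is therefore a number $s_t$, with
$$s_{t+1}\in F_t(s_t):=[s_t,s_t+\delta_{t+1}],\qquad d=s_{T+1}.\tag{2}$$

**Competitiveness metrics.** A *target* is a function $G=\Phi R-\Gamma$ with $\Phi\in[0,1]$ and $\Gamma\ge0$. The *shortfall* is $G(d)-\Pi$. Let $\mathrm{Val}$ be the least worst-case shortfall of any policy, and call $G$ *attainable* if $\mathrm{Val}\le0$. The optimal regret $\Gamma^*$ is the least $\Gamma$ for which $R-\Gamma$ is attainable. The optimal competitive ratio $\Phi^*$ is the largest $\Phi$ for which $\Phi R$ is attainable.

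> *For which price calendars can one efficiently decide whether a target is attainable, and find a policy that attains it?*

## 4. Solving RMOwP under Arbitrary Prices

### 4.1. Priced Future-imposed Conditions

Put $V_0=0$. For $s\in\mathbb R$, $\lambda\in[0,p]$ and $t=T,\dots,0$, define
$$
\begin{aligned}
W_{T+1}(s,\lambda)&=G(s)-(p-\lambda)s,\\
N_t(s,\lambda)&=\max_{s'\in F_t(s)}W_{t+1}(s',\lambda),\\
H_t(s,\cdot)&=\text{the least concave majorant of }N_t(s,\cdot)\text{ on }[0,p],\\
W_t(s,\lambda)&=H_t(s,\lambda)-V_t(\lambda-c_t)^+ .
\end{aligned}\tag{3}
$$
Let $\mathcal C=\{0,p,c_1,\dots,c_T\}$. A *corner* of a concave piecewise linear function on $[0,p]$ is an endpoint or a point where its slope changes.

**Observation 1.** *The functions $W_t(s,\cdot)$ and $H_t(s,\cdot)$ are concave and piecewise linear, with all corners in $\mathcal C$. At each corner of $H_t(s,\cdot)$ we have $H_t=N_t$. Moreover,*
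$$H_t(s,\lambda)=\max\{\theta N_t(s,\lambda^-)+(1-\theta)N_t(s,\lambda^+)\},\tag{4}$$
*where the maximum is over $\lambda^\pm\in\mathcal C$ and $\theta\in[0,1]$ with $\theta\lambda^-+(1-\theta)\lambda^+=\lambda$.*

*Proof.* We use backward induction. Between consecutive points of $\mathcal C$, the function $N_t(s,\cdot)$ is a maximum of affine functions, hence convex. Its concave majorant is therefore the upper hull of its values on $\mathcal C$. Subtracting $V_t(\lambda-c_t)^+$ preserves concavity and can add a corner only at $c_t$. ∎

**Theorem 1 (Priced conditions).** *Suppose that on day $t$, before ordering, the state is $s$ and the buyer has bought $X$ units at total cost $C$. Her optimal worst-case shortfall is*
$$C+\max_{\lambda\in[0,p]}\{W_t(s,\lambda)-\lambda X\}.\tag{5}$$
*Hence the target is still attainable if and only if*
$$\lambda X-C\ge W_t(s,\lambda)\qquad\text{for all }\lambda\in\mathcal C,$$
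*and $\mathrm{Val}=\max_\lambda W_0(s_0,\lambda)$. An optimal order is $a_t=\min\{V_t,(Y_t(s)-X)^+\}$, where $Y_t(s)$ is the right slope of $H_t(s,\cdot)$ at $c_t$.*

In words, the inventory valued at price $\lambda$ must exceed the money spent by a required margin.

*Proof.* At $t=T+1$, expression (5) equals $C+G(s)-p\min(s,X)$, which is the shortfall. Assume (5) for $t+1$. After an order $a$ on day $t$, the adversary's best reply gives
$$C+c_ta+\max_\lambda\{N_t(s,\lambda)-\lambda(X+a)\}.$$
Replacing $N_t$ by its concave majorant leaves this maximum unchanged. The objective is then concave in $\lambda$ and affine in $a$, so we may exchange $\min_a$ and $\max_\lambda$. Since $\min_{0\le a\le V_t}(c_t-\lambda)a=-V_t(\lambda-c_t)^+$, we obtain (5).

The buyer's task is to minimize the convex function $y\mapsto c_ty+\max_\lambda\{H_t(s,\lambda)-\lambda y\}$ over $[X,X+V_t]$. This function is at least $H_t(s,c_t)$, with equality at the supergradient $y=Y_t(s)$. The stated order follows. ∎

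### 4.2. Certificates

A *certificate* is a finite rooted tree whose nodes are triples $(t,s,\lambda)$ with $\lambda\in\mathcal C$. We call $\lambda$ the *label*. The leaves are the nodes with $t=T+1$. Every other node has children of the form $(t+1,s',\lambda')$ with $s'\in F_t(s)$, in one of two ways:

- one child, with label $\lambda$ and weight one;
- two children, with labels $\lambda^-<\lambda<\lambda^+$ and the weights that make the average label $\lambda$.

The *value* of a leaf is $W_{T+1}(s,\lambda)$. The value of any other node is the weighted average of its children's values, minus $V_t(\lambda-c_t)^+$.

**Lemma 1.** *Every node $(t,s,\lambda)$ has value at most $W_t(s,\lambda)$. If the root is $(0,s_0,\lambda)$, then every policy has shortfall at least the root's value on some root-to-leaf path.*

*Proof.* The first claim follows from (3) and (4) by induction. For the second, draw a path according to the weights. The labels $\lambda_t$ form a martingale, and $a_t$ is determined by the path up to time $t$. Thus
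$$
\begin{aligned}
\mathbb E[G(d)-\Pi]&\ge\mathbb E\big[W_{T+1}(d,\lambda_{T+1})-\lambda_{T+1}X_T+C_T\big]\\
&=\mathbb E\Big[W_{T+1}(d,\lambda_{T+1})+\sum_t(c_t-\lambda_t)a_t\Big].
\end{aligned}
$$
Since $(c_t-\lambda_t)a_t\ge-V_t(\lambda_t-c_t)^+$, the right side is at least the root's value. ∎

Observation 1, Theorem 1 and Lemma 1 also hold, with the same proofs, when the sets $F_t(s)$ are arbitrary nonempty finite sets. We use this in Section 5.

### 4.3. The Switching Theorem

In this subsection the transitions are those of (2). A move from $s$ to $s'\in F_t(s)$ is *low* if $s'=s$, *high* if $s'=s+\delta_{t+1}$, and *interior* otherwise. When $\delta_{t+1}=0$ it is both low and high.

A *single-switch stretch* is a sequence of consecutive moves consisting of low moves, at most one arbitrary move, and high moves, in this order or the reverse order. Any part may be empty.

For a state $s^\circ$, let $\Lambda(s^\circ)$ be the set of all numbers
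$$\kappa+\sum_{k=1}^{4\rho}(\Delta_{i_k}-\Delta_{j_k}),\qquad 0\le i_k,j_k\le T+1,$$
where $\kappa$ is $s^\circ$ or a breakpoint of $R$. This set has at most $(T+2)^{8\rho+1}$ elements and does not depend on the target.

**Theorem 2 (Switching theorem).** *Let $\lambda$ be a corner of $W_t(s^\circ,\cdot)$. There is a certificate with root $(t,s^\circ,\lambda)$ and value $W_t(s^\circ,\lambda)$ such that:*

*(a) every root-to-leaf path consists of at most $2\rho$ single-switch stretches;*

*(b) every state in it belongs to $\Lambda(s^\circ)$.*

The maximum of $W_0(s_0,\cdot)$ is attained at a corner. By Lemma 1, confining the adversary to the sequences in (a) therefore leaves $\mathrm{Val}$ unchanged.

For $\lambda\in\mathcal C$, the functions $W_t,N_t,H_t$ are continuous and piecewise linear in $s$, with finitely many pieces. Indeed, both (4) and maximization over a sliding interval preserve this property. We write $\partial^-$ and $\partial^+$ for their left and right derivatives in $s$. The next lemma is proved in Section EC.1.

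**Lemma 2.** *The derivatives $\partial^-H_t(s,\lambda)$ and $\partial^+H_t(s,\lambda)$ are non-decreasing in $\lambda\in\mathcal C$.*

*Proof of Theorem 2.* Fix a partition into $\rho$ runs, and designate each as non-decreasing or non-increasing. Assign the move from time $t$ to time $t+1$ to the run containing day $t$. Day $0$ joins the first run.

**Construction.** We maintain the invariant that the label of each node $(t,s,\lambda)$ is a corner of $W_t(s,\cdot)$.

If $\lambda$ is also a corner of $H_t(s,\cdot)$, give the node one child, with label $\lambda$. Otherwise (3) forces $t\ge1$ and $\lambda=c_t$. In that case give it two children, labelled by the corners of $H_t(s,\cdot)$ on either side of $\lambda$. Consequently,
$$\text{a label can change at the move from time }t\text{ only if it equals }c_t.\tag{6}$$

For each child label $\lambda'$, choose a state $s'$ that maximizes $W_{t+1}(\cdot,\lambda')$ over $F_t(s)$. Take the smallest maximizer in a non-decreasing run and the largest in a non-increasing run.

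By Observation 1, $W_{t+1}(s',\lambda')=N_t(s,\lambda')=H_t(s,\lambda')$. So $W_{t+1}(s',\cdot)$ touches $H_t(s,\cdot)$ from below at a corner, and it must have a corner there too. This preserves the invariant. When there are two children, $H_t(s,\cdot)$ is affine between their labels. Backward induction now shows that every node has value $W_t(s,\lambda)$.

**Propagation of slopes.** Call a node $(t,s,\lambda)$

- *rising* if $\partial^-W_t(s,\lambda)>0$;
- *falling* if $\partial^+W_t(s,\lambda)<0$;
- *kinked* if $\partial^-W_t(s,\lambda)>\partial^+W_t(s,\lambda)$.

For $t\le T$, these are also the derivatives of $H_t$.

For any child $(t+1,s',\lambda')$ and any real $u$,
$$H_t(s+u,\lambda')\ge N_t(s+u,\lambda')\ge W_{t+1}(s'+u,\lambda'),$$
with equality throughout at $u=0$. Hence
$$
\begin{aligned}
\partial^-H_t(s,\lambda')&\le\partial^-N_t(s,\lambda')\le\partial^-W_{t+1}(s',\lambda'),\\
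\partial^+H_t(s,\lambda')&\ge\partial^+N_t(s,\lambda')\ge\partial^+W_{t+1}(s',\lambda').
\end{aligned}\tag{7}
$$
If the move is not high, then $s'\in F_t(s-u)$ for small $u>0$, so $\partial^-N_t(s,\lambda')\le0$. Together with the mirror statement, this gives
$$\partial^-N_t(s,\lambda')>0\ \Rightarrow\ \text{high move},\qquad \partial^+N_t(s,\lambda')<0\ \Rightarrow\ \text{low move}.\tag{8}$$

We draw four consequences.

(i) *If a node is rising and $\lambda'\ge\lambda$, then the move is high and the child is rising.* Lemma 2 gives $\partial^-H_t(s,\lambda')>0$. Now apply (7) and (8).

(ii) *If a node is falling and $\lambda'\le\lambda$, then the move is low and the child is falling.* The argument is symmetric.

(iii) *A kinked node that is not a leaf has a kinked child reached by a low or high move.* The weighted average of the functions $N_t(\cdot,\lambda')$ over the children touches $H_t(\cdot,\lambda)$ from below at $s$. So its left derivative at $s$ exceeds its right derivative. For some child, then, $\partial^-N_t(s,\lambda')>\partial^+N_t(s,\lambda')$. This child is kinked by (7). At least one premise in (8) holds, so the move is low or high.

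(iv) *A child reached by an interior move is kinked.* Its state is an interior maximizer of a piecewise linear function. Thus the left derivative is non-negative and the right derivative is non-positive. One of them is nonzero, because the maximizer is the smallest or the largest.

**Proof of (a).** Follow a path through a non-decreasing run. Suppose the label drops at the move from time $t$. By (6), it is then below $c_t$, and hence below all later prices in the run. It cannot change again within the run.

Cut the run just before this move, if there is one. In each of the at most two parts, the label can drop only at the first move.

Consider the first move in a part that is not low. Its endpoint $s'>s$ is the smallest maximizer, so the child is rising. By (i), all later moves in the part are high. Each part is therefore a single-switch stretch.

In a non-increasing run, the label rises at most once. The same argument applies with largest maximizers and (ii).

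**Proof of (b).** By (a), along any downward path with no interior move, the state increases by a sum of $2\rho$ terms of the form $\Delta_i-\Delta_j$. This proves (b) for a node reached from the root without interior moves.

For any other node $u$, let $v$ be the node reached by the last interior move on the way to $u$. By (iv), $v$ is kinked. By (iii), a path with no interior move leads from $v$ to a kinked leaf. The state $\kappa$ of that leaf is a breakpoint of $G$, and hence of $R$.

Both $\kappa$ and the state of $u$ exceed the state of $v$ by a sum of $2\rho$ differences $\Delta_i-\Delta_j$. So the state of $u$ belongs to $\Lambda(s^\circ)$. ∎

## 5. Exact and Approximate Algorithms

### 5.1. Optimizing Both Metrics in Time $T^{O(\rho)}$

**Lemma 3.** *Suppose the states are confined to an explicitly listed finite set of positive rationals, with listed nonempty transition sets. Then all functions in (3), the optimal regret and the optimal competitive ratio can be computed in polynomial time.*

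*Proof.* Equations (3) and (4) on $\mathcal C$ take polynomially many arithmetic operations. The weights in (4) have a common denominator $Q$ of polynomial length. Each day multiplies a common denominator of the table by at most $Q$, so all numbers have polynomial length. Taking $G=R$ gives the optimal regret.

For the ratio, take $G=\Phi R$. Treat $\Phi\in[0,1]$ and all table entries as variables. Replace each defining equation by inequalities stating that the entry is at least each term on its right side, and require $W_0(s_0,\lambda)\le0$ for all $\lambda\in\mathcal C$. These constraints are linear. Since the recursion is monotone, they are solvable for a given $\Phi$ exactly when $\mathrm{Val}\le0$. It remains to maximize $\Phi$ by linear programming. ∎

**Theorem 3 (Exact algorithm).** *The values $\Gamma^*$ and $\Phi^*$, and each order of a policy attaining either of them, can be computed in time $T^{O(\rho)}$ times a polynomial in the bit length of the instance and the observed intervals.*

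*Proof.* Given $t$ and $s^\circ$, confine the states to $\Lambda(s^\circ)\cap[s^\circ,\infty)$. The transition sets remain nonempty, since a low move is always allowed. Let $W'$ be the resulting table, so that $W'\le W$.

The certificates of Theorem 2 remain valid after this restriction. By Lemma 1, $W'_t(s^\circ,\cdot)$ agrees with $W_t(s^\circ,\cdot)$ at every corner of the latter. By concavity, the two agree everywhere.

The set $\Lambda(s_0)$ serves all targets at once, so Lemma 3 computes $\Gamma^*$ and $\Phi^*$. On day $t$, the same computation with $s^\circ=s_t$ gives $W_t(s_t,\cdot)$. This determines $H_t(s_t,\cdot)$ and the order in Theorem 1. ∎

For the calendars considered by CCZ, the policy is explicit. It is the greedy rule of Feng et al. (2025), with a cap on spending in place of a cap on quantity. The proof is in Section EC.2.

**Proposition 1.** *If $c_1\le\dots\le c_T$ and $G$ is attainable, then it is attained by*
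$$a_t=\min\Big\{V_t,\ \frac{ps_t-G(s_t)-C_{t-1}}{c_t}\Big\}.$$

### 5.2. An FPTAS for the Competitive Ratio

**Theorem 4 (FPTAS).** *For every instance and rational $\epsilon\in(0,1)$, a policy with competitive ratio at least $(1-\epsilon)\Phi^*$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Let $r=1+\epsilon/(T+2)$ and $\mathcal G=\{s_0r^k:k=0,1,\dots\}\cap[s_0,s_0+\Delta_0]$. This grid has $O(1+T\epsilon^{-1}\log(1+\Delta_0/s_0))$ points, each of polynomial length. Consider the finite game with $g_0=s_0$, demand $g_{T+1}$, and transitions
$$g_t\in\mathcal G\cap[g_{t-1},\,rg_{t-1}+\delta_t].$$
Lemma 3 and Theorem 1 give its optimal ratio $\Psi$ and a policy attaining it.

From a grid sequence, form $s_t=\min(g_t,s_{t-1}+\delta_t)$ online. This sequence satisfies (2), and $s_t\le g_t\le r^ts_t$ by induction. Run an optimal policy of the original problem on it. Profit is non-decreasing in demand, so by (1) the policy earns at least
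$$\Phi^*R(s_{T+1})\ge\Phi^*r^{-(T+1)}R(g_{T+1}).$$
Hence $\Psi\ge\Phi^*r^{-(T+1)}$.

Conversely, round a real sequence $s_t$ down to grid points $g_t$. The result is a legal grid sequence, because $g_{t-1}\le g_t\le s_{t-1}+\delta_t\le rg_{t-1}+\delta_t$. On it, the grid policy earns at least $\Psi R(g_{T+1})\ge\Psi R(d)/r$. Its ratio in the original problem is thus at least $\Phi^*r^{-(T+2)}\ge(1-\epsilon)\Phi^*$. ∎

## 6. Hardness under Price Reversals

**Theorem 5 (Complexity).** *The following hold both for deciding whether $\Gamma^*\le\Gamma$ and for deciding whether $\Phi^*\ge\Phi$.*

*(a) With at most two distinct prices, the problem is coNP-complete.*

*(b) In general it is PSPACE-complete, and it remains so with three distinct prices.*

*(c) Under ETH, no algorithm solves it in time $g(\rho)\,T^{o(\rho)}\ell^{O(1)}$ for any function $g$, where $\ell$ is the input length. This holds even with two distinct prices.*

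### 6.1. Instances Built from Blocks

We take $p=2P$ and $c_t=P+e_t$, where $P$ is large and $e_t\in\{-1,1,3\}$. A day is described by the triple $(\delta_t,V_t,e_t)$.

The initial state is a large number $s_0=M$, and day 1 is $(0,M,-1)$. The remaining days form $n$ *blocks*. In each block, the $\delta_t$ and the $V_t$ have the same sum. We set $\Delta_T=0$.

Let $V$ be the total capacity of the blocks, so that $d\in[M,M+V]$. Let $D$ be their total capacity on days with $e_t=-1$.

Since $2\min(d,X)=d+X-|d-X|$, we have
$$\Pi=Pd-P|d-X_T|-\sum_te_ta_t.$$
Similarly, $R(d)=Pd-E(d)$, where $E(d)$ is the least value of $\sum_te_ta_t$ over feasible orders totalling $d$. The function $E$ has slope $-1$ up to $M+D$ and slope at least $1$ afterwards. Therefore
$$R(d)-\Pi=D+(M-a_1)+\sum_{t\ge2}e_ta_t+P|d-X_T|-\psi(d-M),\tag{9}$$
where $\psi(Z):=E(M+Z)+M+D$ satisfies $\psi(D)=0$ and $\psi(Z)\ge|Z-D|$.

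Define the *backlog* $y_t=s_t-X_t$ and the *slack* $\sigma_t=\sum_{j>t}V_j-\Delta_t$. The slack is zero after day 1 and after each block. Within a block, it is the running total of $\delta_t-V_t$.

**Observation 2.** *If $y_t\notin[-\varepsilon,\sigma_t+\varepsilon]$ on some day $t\ge1$, then the adversary can force regret at least $P\varepsilon-4(M+V)$.*

*Proof.* If $y_t<-\varepsilon$, the adversary plays low from then on. If $y_t>\sigma_t+\varepsilon$, it plays high from then on. In both cases $|d-X_T|>\varepsilon$. Finally, $\sum_te_ta_t\ge-(M+V)$ and $E(d)\le3(M+V)$. ∎

We call $[-\varepsilon,\sigma_t+\varepsilon]$ the *corridor*. The *cost* of a block is the sum of $e_ta_t$ over its days. Its *increment* is the increase of the state over those days.

We use three kinds of blocks, each with a set of *outcomes* and a *base cost* $v$.

- **Selection.** The outcomes are even integers $0=A_0<A_1<\dots<A_m$, with $m\ge1$, and $v=0$. The days are $\big(A_j-A_{j-1},\tfrac12(A_j-A_{j-1}),1\big)$ for $j=1,\dots,m$, followed by $(0,\tfrac12A_m,-1)$.
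- **Coin.** For an integer $w\ge1$, the outcomes are $4w$ and $8w$, and $v=2w$. The days are
$$(10w,8w,-1),\quad(4w,4w,1),\quad(4w,4w,-1),\quad(0,2w,3).$$
- **Padding.** For an integer $w\ge1$, this is either the day $(w,w,-1)$, with outcome $0$ and $v=0$, or the day $(w,w,1)$, with outcome $w$ and $v=w$.

For a function $f$, let $\mathcal Of$ be the average of $f$ over the outcomes for a coin block, and the minimum over the outcomes for any other block. The next lemma is proved in Section EC.3.

**Lemma 4.** *Every block has the following two properties.*

*(a) Let $f:\mathbb R\to\mathbb R$ be $\frac14$-Lipschitz. A buyer entering with zero backlog has a rule that always leaves with zero backlog and guarantees*
$$\text{cost}-f(\text{increment})\le v-\mathcal Of.$$

*(b) Suppose the buyer is in the corridor on entry and throughout the block. Then the adversary can force cost at least $v-6\varepsilon$, with the increment equal to an outcome. In a selection block, it can choose which outcome.*

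### 6.2. The Reduction

A list of blocks defines an *outcome game*. Outcomes are picked in order, by an opponent in coin blocks and by the adversary in all other blocks. The adversary wins if they sum to $D$.

**Lemma 5.** *Given a list of blocks, not all padding, one can compute $M,P,\Gamma,\Phi$ in polynomial time so that the following are equivalent:*

1. *the adversary has no winning strategy in the outcome game;*
2. $\Gamma^*\le\Gamma$;
3. $\Phi^*\ge\Phi$.

*Proof.* Let $L=D+\sum_iv_i$, so that $1\le L\le2V$. Put
$$\xi=2^{-n-3},\qquad\varepsilon=\frac{\xi}{6n},\qquad M=\frac{3V^2}{\xi},\qquad P=\frac{6(M+V)}{\varepsilon},$$
$$\Gamma=L-2\xi,\qquad\Phi=1-\frac{\Gamma}{R(M)}.$$
Since $R(M)=(P+1)M>\Gamma>0$, we have $\Phi\in(0,1)$.

**Case 1: the adversary has no winning strategy.** Define
$$f_{n+1}(Z)=|Z-D|/4,\qquad f_i(Z)=\mathcal O_i\big[f_{i+1}(Z+\cdot)\big].$$
These functions are non-negative and $\frac14$-Lipschitz. The outcomes and $D$ are integers. By backward induction, $f_i(Z)\ge2^{-(n+1-i)}/4$ at every integer $Z$ from which the adversary cannot force a win using blocks $i,\dots,n$. In particular, $f_1(0)\ge2\xi$.

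The buyer orders $M$ on day 1. In block $i$, she applies Lemma 4(a) to $f_{i+1}(Z+\cdot)$, where $Z$ is the total increment so far. The guarantees telescope, and $X_T=d$. By (9), her regret is always at most $L-f_1(0)\le\Gamma$. Since $R(d)\ge R(M)$, she also earns at least $R(d)-\Gamma\ge\Phi R(d)$.

**Case 2: the adversary has a winning strategy.** Fix any policy. The adversary follows its strategy through Lemma 4(b), treating the outcome of each coin block as the opponent's choice.

If the buyer ever leaves the corridor, Observation 2 gives regret at least $2(M+V)\ge L$. Otherwise $d=M+D$, and (9) gives regret at least $L-6n\varepsilon=\Gamma+\xi$. In both cases some sequence has regret at least $\Gamma+\xi$.

By (1), every possible demand satisfies
$$(1-\Phi)R(d)\le\Gamma(1+V/M)<\Gamma+\xi.$$
So the same sequence violates the ratio target as well. ∎

Padding lets us replace $D$ by any desired integer total $b$. Suppose the other blocks have capacity $D'$ on days with $e_t=-1$. If $b>D'$, append the padding block with $e_t=-1$ and $w=b-D'$. If $b<D'$, append the one with $e_t=1$ and $w=D'-b$. The adversary then wins exactly when the other outcomes sum to $b$.

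### 6.3. Proof of Theorem 5

**Hardness in (a) and (b).** It is PSPACE-complete to decide sentences
$$Q_1x_1\in\{0,1\}\ \cdots\ Q_mx_m\in\{0,1\}:\quad\sum_iu_ix_i=b,$$
where $Q_i\in\{\exists,\forall\}$, and the positive integers $u_i$ and the integer $b$ are in binary (Travers 2006; Fearnley and Jurdziński 2015).

For each existential variable, use a selection block with outcomes $\{0,4u_i\}$. For each universal variable, use a coin block with $w=u_i$. Pad to the desired total $4b+4\sum_{Q_i=\forall}u_i$.

By Lemma 5, the sentence is true exactly when the target is not attainable. Since PSPACE is closed under complement, this proves hardness in (b).

If all quantifiers are existential, the sentence is an instance of Subset Sum. No coin block occurs, so the only prices are $P\pm1$. This proves hardness in (a).

**Proof of (c).** ETH implies that, for some $\alpha>0$, Subset Sum with $m$ numbers of $O(m)$ bits has no $O(2^{\alpha m})$ algorithm. This follows from the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the standard reduction from 3-SAT.

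Split the numbers into $k$ groups of nearly equal size. For each group, use one selection block whose outcomes are twice its distinct subset sums. Pad to twice the target sum.

The resulting instance has two prices and $T\le k2^{\lceil m/k\rceil}+2$. Each selection block is a non-increasing run, so $\rho\le k+2$. For fixed $k$, the supposed algorithm would solve Subset Sum in time $2^{m(o(k)+O(1))/k}\,\mathrm{poly}(m)$. For large $k$, this contradicts ETH.

**Membership.** Rescale the unit of quantity, and $\Gamma$ with it, so that $s_0$ and all $\Delta_t,V_t$ are integers. Then $\Lambda(s_0)\subset\mathbb Z$. As in the proof of Theorem 3, confining the states to integers leaves $\mathrm{Val}$ unchanged.

Evaluate (3) and (4) depth first, enumerating the integer successors one at a time. The depth is $O(T)$. All numbers have polynomial length, as in Lemma 3. Hence the problem is in PSPACE.

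Now suppose that there are at most two prices. Any node with two children then has a child labelled $0$ or $p$, and below such a child the tree never branches. Every certificate therefore has $O(T^2)$ nodes.

By Theorem 2 and Lemma 1, a target is unattainable exactly when some certificate rooted at time $0$ and state $s_0$ has integer states and positive value. This can be checked in polynomial time, so the problem is in coNP. ∎

## 7. Conclusion and Future Directions

Robust ordering with refining predictions is solvable in polynomial time whenever the price changes direction a bounded number of times, however often the price itself changes. Under ETH, the exponent must grow linearly with the number of reversals. Without a bound on reversals, three price levels already make the problem PSPACE-complete.

The hard instances need large numbers: with integer quantities, Lemma 3 gives an algorithm polynomial in the input length and $\Delta_0$. Two questions remain. Theorem 4 concerns the competitive ratio, and we do not know whether the optimal regret also has an FPTAS with relative error. We have also not optimized the constant in the exponent $O(\rho)$.

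## Electronic Companion

### EC.1. Proof of Lemma 2

We use the following fact (Topkis 1998). If a function is supermodular on a sublattice of $\mathbb R^k$, then its maximum over some of the coordinates, when finite, is supermodular in the others.

We show by backward induction that $W_t$ and $H_t$ are supermodular on $\mathbb R\times[0,p]$. This holds for $W_{T+1}$, whose only cross term is $\lambda s$.

Suppose it holds for $W_{t+1}$. The set $\{(s,s',\lambda):0\le s'-s\le\delta_{t+1},\ 0\le\lambda\le p\}$ is a sublattice, so $N_t$ is supermodular. Define
$$J(s,X)=\max_{\lambda\in[0,p]}\{N_t(s,\lambda)-\lambda X\}.$$
The maximand is supermodular in $(s,\lambda,-X)$, so $J$ is supermodular in $(s,-X)$. For a function of two variables, this means that $-J$ is supermodular in $(s,X)$.

By conjugate duality,
$$-H_t(s,\lambda)=\max_{X\in\mathbb R}\{-J(s,X)-\lambda X\}.$$
Here the maximand is supermodular in $(s,X,-\lambda)$. Thus $-H_t$ is supermodular in $(s,-\lambda)$, which says that $H_t$ is supermodular in $(s,\lambda)$. So is $W_t$, which differs from $H_t$ by a function of $\lambda$ alone.

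Every difference quotient of $H_t$ in $s$ is therefore non-decreasing in $\lambda$, and the lemma follows. ∎

### EC.2. Proof of Proposition 1

Let $B(d)=pd-G(d)$. This function is non-negative and increasing for $d\ge0$. The target is met exactly when
$$C_T\le B(d)\qquad\text{and}\qquad\sum_t(p-c_t)a_t\ge G(d).$$

The stated policy has $C_t=\min\{C_{t-1}+c_tV_t,\,B(s_t)\}$. Its orders are therefore feasible, and it meets the first requirement.

Any policy attaining $G$ keeps $C_t\le B(s_t)$, because the demand may turn out to be $s_t$. By induction on $t$, the stated policy has spent at least as much as that policy by each day, on every sequence.

Put $r_t=p/c_t-1$ and $r_{T+1}=0$. Then
$$\sum_t(p-c_t)a_t=\sum_t(r_t-r_{t+1})C_t,$$
and every coefficient on the right is non-negative. So the stated policy meets the second requirement too. ∎

### EC.3. Proof of Lemma 4

Number the days within a block from 1. Let $z_j\in[0,\delta_j]$ be the increase of the state on day $j$, and let $Z=\sum_jz_j$. Let $y_0$ be the backlog on entry, so that $y_j=y_{j-1}+z_j-a_j$. In part (b), the backlogs on entry and exit lie in $[-\varepsilon,\varepsilon]$. The total quantity ordered in the block is then within $2\varepsilon$ of $Z$.

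**Padding.** For (a), order $Z$. Since $f$ is $\frac14$-Lipschitz, $-Z-f(Z)$ is largest at $Z=0$, and $Z-f(Z)$ is largest at $Z=w$. For (b), the adversary plays the outcome, and the cost is at least $v-2\varepsilon$.

**Selection, part (a).** Let $Z_j=z_1+\dots+z_j$, with $Z_0=0$. During the first $m$ days, the buyer keeps her cumulative order in the block at
$$Q_j=\max_{0\le i\le j}\,(Z_i-A_i/2).$$
This is feasible, because $0\le Q_j-Q_{j-1}\le(z_j-\delta_j/2)^+\le\delta_j/2$. On the last day she orders $Z-Q_m$, which lies in $[0,A_m/2]$.

Since $Z_i\le\min(Z,A_i)$, her cost is
$$2Q_m-Z\le\max_i\{2\min(Z,A_i)-A_i-Z\}=-\min_i|Z-A_i|.$$
If $A_i$ is an outcome nearest to $Z$, it follows that $\text{cost}-f(Z)\le-f(A_i)\le-\mathcal Of$.

**Selection, part (b).** To obtain $A_j$, the adversary plays high for $j$ days and low afterwards. The slack after $j$ days is $A_j/2$. By then the buyer has ordered
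$$y_0+A_j-y_j\ge A_j/2-2\varepsilon,$$
all on days with $e_t=1$. Her total order in the block is at most $A_j+2\varepsilon$. The cost is therefore at least $2(A_j/2-2\varepsilon)-(A_j+2\varepsilon)=-6\varepsilon$.

**Coin, part (a).** Put
$$\eta=1+\frac{f(8w)-f(4w)}{4w}\in\Big[\frac34,\frac54\Big].$$
The buyer orders
$$a_1=\frac45z_1\in[0,8w],\qquad a_2=\frac{\eta}{10}z_1+\Big(1-\frac\eta4\Big)z_2\in[0,4w].$$
This leaves the backlog
$$y_2=\frac{2-\eta}{10}z_1+\frac\eta4z_2\in[0,2w].$$
On day 3 she knows the remaining need $q=y_2+z_3\le6w$. She orders $\min(q,4w)$ that day and the rest on day 4. These two days cost
$$h(q)=\max(-q,\ 3q-16w).$$
The cost of the block is thus the larger of two affine functions of $(z_1,z_2,z_3)$:
$$\ell_1=-\tfrac35z_1+z_2-2y_2-z_3,\qquad\ell_2=-\tfrac35z_1+z_2+2y_2+3z_3-16w.$$

Substitute the formula for $y_2$. In both functions, the coefficient of $z_1$ is at most $-\frac35+\frac{2-\eta}{5}<-\frac14$, and the coefficient of $z_2$ is at least $1-\frac\eta2>\frac14$. The coefficients of $z_3$ are $-1$ and $3$.

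Since $f$ is $\frac14$-Lipschitz, $\ell_1-f(Z)$ is largest at $(0,4w,0)$, and $\ell_2-f(Z)$ is largest at $(0,4w,4w)$. At both points $y_2=\eta w$. The two maxima are
$$4w-2\eta w-f(4w)\qquad\text{and}\qquad2\eta w-f(8w).$$
By the choice of $\eta$, both equal $2w-\frac12\big(f(4w)+f(8w)\big)=v-\mathcal Of$.

**Coin, part (b).** The adversary plays $z_1=0$ and $z_2=4w$. Since $y_0\le\varepsilon$ and $y_1\ge-\varepsilon$, we have
$$a_1\le2\varepsilon,\qquad a_2\ge4w-y_2-\varepsilon.$$
Any feasible orders on the last two days cost at least $h(a_3+a_4)$. Moreover, $a_3+a_4=y_2+z_3-y_4$ with $|y_4|\le\varepsilon$, and $h$ is $3$-Lipschitz. The block therefore costs at least
$$4w-y_2+h(y_2+z_3)-6\varepsilon.$$

If $y_2\le w$, the adversary plays $z_3=0$. The increment is $4w$, and the cost is at least $4w-2y_2-6\varepsilon$.

If $y_2>w$, it plays $z_3=4w$. The increment is $8w$, and the cost is at least $2y_2-6\varepsilon$.

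In both cases the cost is at least $2w-6\varepsilon$. ∎
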